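\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\it Proof}\quad}{\hfill $\square$\par}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\tr{\mathsf{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tridiag}{tridiag}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Exact Discrete Maxwell Eigen-Decompositions
on a Uniform Square Mesh}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Jia, Cao, Li and Zhang determined all eigen-solutions of the Maxwell
eigenvalue problem discretized by the lowest-order N\'ed\'elec elements on a
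uniform $n\times n$ mesh of a square. We give a shorter, self-contained proof of
their theorem. It rests on one computation, that of the discrete rotation and
divergence of a separated field. The two resulting formulas produce the
eigenvectors, their eigenvalues, the constraints they satisfy and their
completeness. The system is neither transformed nor decoupled, and no
orthogonality relation is needed. The argument covers both essential and natural
boundary conditions.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The resonant modes of a square cavity $\Omega=(0,1)^2$ solve the Maxwell
eigenvalue problem
\begin{align}\label{maxwell}
  \curl\,\rot\,\bm u=\lambda\bm u\quad\text{in }\Omega,
\end{align}
together with essential or natural boundary conditions,
\begin{subequations}
\begin{align}
  &\bm u\times\bm n=0\quad\text{on }\partial\Omega,\label{essential}\\
  &\rot\,\bm u=0\ \text{ and }\ \bm u\cdot\bm n=0\quad\text{on }\partial\Omega.
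  \label{natural}
\end{align}
\end{subequations}
Here $\rot\,\bm u=\partial_xu_2-\partial_yu_1$,
$\curl\,v=(\partial_yv,-\partial_xv)^\tr$, and $\bm n$ is the outer unit normal.

Explicit eigen-solutions are known for many problems of this kind. For the
continuous problem on product domains, Costabel and Dauge \cite{CD} present the
classical construction from scalar eigenfunctions and prove its completeness. On
the discrete side, products of grid sines and cosines were used by Boffi, Dur\'an
and Gastaldi \cite{BDG} to study finite element eigenvalues on a square. Chung and
Zou \cite{CZ} found the eigenspaces of some finite volume div- and curl-related
operators, and Huang, Hsieh, Lin and Wang \cite{HHLW} diagonalized a discrete
double-curl operator for photonic crystals. Lin, Li and Yang
\cite[Section~2.3]{LLY} obtained the eigen-decomposition for a spectral
discretization of \eqref{maxwell} and \eqref{essential}.

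For the lowest-order edge elements \cite{Ned} on a uniform mesh, Wang, Jia, Cao,
Li and Zhang \cite[Theorems~3.1 and~5.1]{WJCLZ} listed all discrete
eigen-solutions, and built $\mathcal O(n^2\log n)$ solvers on this list. Their
proof for \eqref{essential} takes much the same route as \cite{LLY}. It first
changes variables by the discrete sine and cosine transforms, using their
inversion formulas. For $\lambda\ne0$ it derives a constraint on the transformed
unknowns, identifies it with the divergence constraint, and uses it to decouple
the two components. It then solves a separate system for $\lambda=0$ and
transforms back. For \eqref{natural}, a second pair of transforms is introduced
and the details are omitted.

Our purpose is to prove these two theorems without those steps. We compute the
discrete rotation and divergence of a separated field with two free amplitudes,
and choose the amplitudes so that one or the other vanishes. This simplifies the
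argument in three ways.
\begin{itemize}
\item[(1)] The curl-curl matrix acts on a field only through its rotation, so the
eigenvalue can be read off. No change of variables or elimination takes place.
\item[(2)] The same two formulas prove completeness. The rotation annihilates one
family of fields and maps the other to linearly independent matrices, and the
divergence does the reverse. Modes with a zero index are not a separate case.
\item[(3)] For natural boundary conditions, only the one-dimensional lemma and
the index ranges change.
\end{itemize}
The theorems and their formulas belong to \cite{WJCLZ}. Separation of variables,
and the principle that a field is determined by its rotation and divergence, are
classical. The contribution here is the short proof assembled from them.

Section~\ref{preli} states the discrete problem and proves the one-dimensional
identities. Section~\ref{main} proves the main theorem, and
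Section~\ref{natural_bc} treats natural boundary conditions.
Section~\ref{conclusion} concludes.

\section{Preliminaries}\label{preli}

\subsection{Notations}

Let $n$ be a positive integer and $h=1/n$. As in \cite{WJCLZ}, put
\begin{align}\label{tausigma}
  \tau_i=-2\sin\frac{i\pi}{2n},\qquad
  \sigma_i=2\Big(2+\cos\frac{i\pi}{n}\Big)=6-\tau_i^2,\qquad 0\le i\le n,
\end{align}
and let $\nu_0=\nu_n=1/\sqrt2$ and $\nu_i=1$ otherwise. Then
$0=\tau_0^2<\tau_1^2<\dots<\tau_n^2$ and $\sigma_i\ge2$, so that
\begin{align}\label{dij}
  d_{i,j}:=\tau_i^2\sigma_j+\tau_j^2\sigma_i>0\qquad\text{for }(i,j)\ne(0,0).
\end{align}

If vectors $\bm p_i$ are linearly independent, then so are the matrices
$\bm p_i\bm p_j^\tr=\bm p_i\otimes\bm p_j^\tr$. Indeed, the matrix $P$ with
columns $\bm p_i$ has a left inverse, so $PZP^\tr=\bm0$ forces $Z=\bm0$.

\subsection{The discrete eigenvalue problem}

Under \eqref{essential}, an edge element field on the uniform $n\times n$ mesh is
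given by its coefficients on the interior edges,
\[
  X=(U,V)\in\mathcal X:=\RR^{n\times(n-1)}\times\RR^{(n-1)\times n}.
\]
Until Section~\ref{natural_bc} we take $n\ge2$, since there are no unknowns when
$n=1$. The discrete form of \eqref{maxwell} is \cite[(3.1)]{WJCLZ}
\begin{align}\label{eig}
  UA-B^\tr VB^\tr=\frac{h^2}{6}\lambda^h\,UD,\qquad
  -BUB+AV=\frac{h^2}{6}\lambda^h\,DV,
\end{align}
where $B\in\RR^{(n-1)\times n}$ is defined by $(B\bm x)_k=x_{k+1}-x_k$, and
\[
  A=BB^\tr=\tridiag(-1,2,-1),\qquad D=6I-A=\tridiag(1,4,1).
\]
Up to constant factors, the discrete rotation and divergence of $X$ are
\begin{align}\label{rotdiv}
  \rot_hX=UB-B^\tr V,\qquad \dv_hX=BUD+DVB^\tr .
\end{align}
We call $X$ curl-free if $\rot_hX=\bm0$, and divergence-free if $\dv_hX=\bm0$.
The latter is the constraint \cite[(2.6b)]{WJCLZ}. Since $A=BB^\tr$, the system
\eqref{eig} reads
\begin{align}\label{eig2}
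  \big((\rot_hX)B^\tr,\ -B\rot_hX\big)=\frac{h^2}{6}\lambda^h\,(UD,\ DV).
\end{align}

\subsection{Discrete sines and cosines}

For $0\le i\le n-1$, let
\[
  \bm s_i=\Big(\sin\frac{ki\pi}{n}\Big)_{k=1}^{n-1}\in\RR^{n-1},\qquad
  \bm c_i=\nu_i\Big(\cos\frac{(2k-1)i\pi}{2n}\Big)_{k=1}^{n}\in\RR^{n}.
\]
In particular $\bm s_0=\bm0$. We need only the following standard facts (compare
\cite{Strang} and \cite[Lemma~2.1]{WJCLZ}), and we prove them here.

\begin{lemma}\label{lem1}
For $0\le i\le n-1$,
\begin{align}\label{oneD}
  B\bm c_i=\tau_i\bm s_i,\qquad B^\tr\bm s_i=\tau_i\bm c_i,\qquad
  D\bm s_i=\sigma_i\bm s_i .
\end{align}
Each of the families $\{\bm c_i\}_{i=0}^{n-1}$ and $\{\bm s_i\}_{i=1}^{n-1}$ is
linearly independent.
\end{lemma}

\begin{proof}
For $i=0$ every term of \eqref{oneD} is zero. For $i\ge1$ and $\theta=i\pi/n$, the
first two identities are, entry by entry,
\begin{align*}
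  \cos(k+\tfrac12)\theta-\cos(k-\tfrac12)\theta&=\tau_i\sin k\theta,\\
  \sin(k-1)\theta-\sin k\theta&=\tau_i\cos(k-\tfrac12)\theta .
\end{align*}
The first and last rows of $B^\tr$ are included because $\sin0=\sin n\theta=0$.
Hence $BB^\tr\bm s_i=\tau_i^2\bm s_i$ and $B^\tr B\bm c_i=\tau_i^2\bm c_i$. The
former gives the third identity. The vectors in each family have nonzero first
entries and belong to distinct eigenvalues, so they are independent.
\end{proof}

\section{Exact eigen-decomposition with essential boundary conditions}\label{main}

For $0\le i,j\le n-1$ and $a,b\in\RR$, consider the field
$X=(a\,\bm c_i\bm s_j^\tr,\ b\,\bm s_i\bm c_j^\tr)$. Inserting \eqref{oneD} into
\eqref{rotdiv} gives
\begin{align}\label{key}
  \rot_hX=(\tau_ja-\tau_ib)\,\bm c_i\bm c_j^\tr,\qquad
  \dv_hX=(\tau_i\sigma_ja+\tau_j\sigma_ib)\,\bm s_i\bm s_j^\tr .
\end{align}
Each scalar factor has an evident zero. Let $X_{i,j}=(U_{i,j},V_{i,j})$ be the
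field with $(a,b)=(\tau_j\sigma_i,-\tau_i\sigma_j)$, and let
$X^0_{i,j}=(U^0_{i,j},V^0_{i,j})$ be the field with $(a,b)=(\tau_i,\tau_j)$. Then
\begin{align}\label{table}
\begin{aligned}
  \rot_hX_{i,j}&=d_{i,j}\,\bm c_i\bm c_j^\tr, &\qquad \dv_hX_{i,j}&=\bm0,\\
  \rot_hX^0_{i,j}&=\bm0, &\qquad \dv_hX^0_{i,j}&=d_{i,j}\,\bm s_i\bm s_j^\tr .
\end{aligned}
\end{align}
We keep the $X_{i,j}$ with $(i,j)\ne(0,0)$ and the $X^0_{i,j}$ with $i,j\ge1$.

\medskip
\emph{These fields solve \eqref{eig2}.} For $X^0_{i,j}$ the left side vanishes, so
$\lambda^h=0$. For $X_{i,j}$, put
$Y=(\tau_j\bm c_i\bm s_j^\tr,\ -\tau_i\bm s_i\bm c_j^\tr)$. By \eqref{table} and
\eqref{oneD}, the left side is $d_{i,j}Y$, while
$(U_{i,j}D,\,DV_{i,j})=\sigma_i\sigma_jY$. So \eqref{eig2} holds with
$\frac{h^2}{6}\lambda^h=d_{i,j}/(\sigma_i\sigma_j)$.

\medskip
\emph{They form a basis.} If $X=\sum\xi_{i,j}X_{i,j}+\sum\eta_{i,j}X^0_{i,j}$,
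then by \eqref{table},
\begin{align}\label{coeff}
  \rot_hX=\sum_{(i,j)\ne(0,0)}\xi_{i,j}d_{i,j}\,\bm c_i\bm c_j^\tr,\qquad
  \dv_hX=\sum_{i,j\ge1}\eta_{i,j}d_{i,j}\,\bm s_i\bm s_j^\tr .
\end{align}
The matrices in each sum are independent and $d_{i,j}>0$, so $X=\bm0$ forces all
$\xi_{i,j}$ and $\eta_{i,j}$ to vanish. The number of fields is
$(n^2-1)+(n-1)^2=2n(n-1)=\dim\mathcal X$.

\medskip
As $D$ is invertible, \eqref{eig} is the eigenvalue problem of a linear operator
on $\mathcal X$, and a basis of eigenvectors determines all its eigenspaces. This
completes the proof of the main theorem.

\begin{theorem}[{\cite[Theorem~3.1]{WJCLZ}}]\label{thm1}
The problem \eqref{eig} has the following $2n(n-1)$ eigen-solutions. Their
eigenvectors form a basis of $\mathcal X$, and every eigenvector is a linear
combination of those listed with the same eigenvalue.
\begin{itemize}
\item For $0\le i,j\le n-1$ with $(i,j)\ne(0,0)$, the $n^2-1$ divergence-free
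solutions
\[
  \big(\lambda^h_{i,j},U_{i,j},V_{i,j}\big)=
  \Big(\frac6{h^2}\Big(\frac{\tau_i^2}{\sigma_i}+\frac{\tau_j^2}{\sigma_j}\Big),\
  \tau_j\sigma_i\,\bm c_i\bm s_j^\tr,\ -\tau_i\sigma_j\,\bm s_i\bm c_j^\tr\Big).
\]
\item For $1\le i,j\le n-1$, the $(n-1)^2$ curl-free solutions
\[
  \big(\lambda^h_0,U^0_{i,j},V^0_{i,j}\big)=
  \big(0,\ \tau_i\,\bm c_i\bm s_j^\tr,\ \tau_j\,\bm s_i\bm c_j^\tr\big).
\]
\end{itemize}
\end{theorem}

The next two remarks are not part of the proof. They show that \eqref{coeff} also
yields the decomposition and the basic solver for which \cite{WJCLZ} uses the
theorem.

\begin{remark}\label{hodge}
By \eqref{coeff}, the $X_{i,j}$ span exactly $\ker\dv_h$ and the $X^0_{i,j}$ span
exactly $\ker\rot_h$. This is the discrete Hodge--Helmholtz decomposition
$\mathcal X=\ker\dv_h\oplus\ker\rot_h$. Each family in Lemma~\ref{lem1} is known to
be orthogonal, with squared norms $n/2$ \cite{BYR}. Hence the coefficients of any
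$X\in\mathcal X$ are
\[
  \xi_{i,j}=\frac{4}{n^2d_{i,j}}\,\bm c_i^\tr(\rot_hX)\,\bm c_j,\qquad
  \eta_{i,j}=\frac{4}{n^2d_{i,j}}\,\bm s_i^\tr(\dv_hX)\,\bm s_j .
\]
A one-dimensional sine or cosine transform costs $\mathcal O(n\log n)$ operations
\cite{BYR}, so passing from $X$ to its coefficients, or back, costs
$\mathcal O(n^2\log n)$.
\end{remark}

\begin{remark}
The source problem \cite[(2.6)]{WJCLZ} is
\[
  \big((\rot_hX)B^\tr,\,-B\rot_hX\big)+\frac{h^2}{6}\alpha\,(UD,\,DV)=h^2(F,G),
  \qquad \dv_hX=\bm0 .
\]
Assume that $BF+GB^\tr=\bm0$ and that $\lambda^h_{i,j}+\alpha\ne0$ for all
$(i,j)\ne(0,0)$. The first assumption says that $(FD^{-1},D^{-1}G)$ is
divergence-free, so it equals $\sum\xi_{i,j}X_{i,j}$ for some $\xi_{i,j}$.
Expanding $X$ in the $X_{i,j}$ and comparing coefficients gives the unique
solution
\[
  X=\sum_{(i,j)\ne(0,0)}\frac{6\,\xi_{i,j}}{\lambda^h_{i,j}+\alpha}\,X_{i,j}.
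\]
Since $D$ is tridiagonal, Remark~\ref{hodge} evaluates it in
$\mathcal O(n^2\log n)$ operations.
\end{remark}

\section{Exact eigen-decomposition with natural boundary conditions}
\label{natural_bc}

Under \eqref{natural} the boundary edges also carry unknowns, so
$X=(U,V)\in\bar{\mathcal X}:=\RR^{n\times(n+1)}\times\RR^{(n+1)\times n}$ with
$n\ge1$. Index the entries of vectors in $\RR^{n+1}$ by $0,\dots,n$. Define
$\bar B\in\RR^{n\times(n+1)}$ by $(\bar B\bm x)_k=x_k-x_{k-1}$ for $1\le k\le n$,
and put
\[
  J=\diag(\tfrac12,1,\dots,1,\tfrac12),\qquad \bar A=\bar B^\tr\bar B,\qquad
  \bar D=6J-\bar A .
\]
Thus $\bar A$ and $\bar D$ are $\tridiag(-1,2,-1)$ and $\tridiag(1,4,1)$ of order
$n+1$, with their first and last diagonal entries halved. The discrete problem is
\cite[(5.5)]{WJCLZ}
\begin{align}\label{eignat}
  U\bar A-\bar BV\bar B=\frac{h^2}{6}\bar\lambda^h\,U\bar D,\qquad
  -\bar B^\tr U\bar B^\tr+\bar AV=\frac{h^2}{6}\bar\lambda^h\,\bar DV .
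\end{align}
This is \eqref{eig} with $(B,D)$ replaced by $(\bar B^\tr,\bar D)$. Accordingly,
in this section
\[
  \rot_hX=U\bar B^\tr-\bar BV,\qquad \dv_hX=\bar B^\tr U\bar D+\bar DV\bar B,
\]
and \eqref{eignat} reads
\begin{align}\label{eignat2}
  \big((\rot_hX)\bar B,\ -\bar B^\tr\rot_hX\big)
  =\frac{h^2}{6}\bar\lambda^h\,(U\bar D,\ \bar DV).
\end{align}
For $0\le i\le n$, let
\[
  \bar{\bm s}_i=\nu_i\Big(\sin\frac{(2k-1)i\pi}{2n}\Big)_{k=1}^{n},\qquad
  \tilde{\bm c}_i=\nu_i\Big(\cos\frac{ki\pi}{n}\Big)_{k=0}^{n}.
\]

\begin{lemma}\label{lem2}
For $0\le i\le n$,
\begin{align}\label{oneDnat}
  \bar B\tilde{\bm c}_i=\tau_i\bar{\bm s}_i,\qquad
  \bar B^\tr\bar{\bm s}_i=\tau_iJ\tilde{\bm c}_i,\qquad
  \bar D\tilde{\bm c}_i=\sigma_iJ\tilde{\bm c}_i .
\end{align}
Each of the families $\{J\tilde{\bm c}_i\}_{i=0}^{n}$ and
$\{\bar{\bm s}_i\}_{i=1}^{n}$ is linearly independent.
\end{lemma}

\begin{proof}
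Let $\theta=i\pi/n$ and cancel the common factor $\nu_i$. The first identity, and
the entries $1\le k\le n-1$ of the second, are
\begin{align*}
  \cos k\theta-\cos(k-1)\theta&=\tau_i\sin(k-\tfrac12)\theta,\\
  \sin(k-\tfrac12)\theta-\sin(k+\tfrac12)\theta&=\tau_i\cos k\theta .
\end{align*}
The entries $k=0$ and $k=n$ of the second are $-\sin\frac\theta2=\frac12\tau_i$ and
$\sin(n-\frac12)\theta=\frac12\tau_i\cos n\theta$. Hence
$\bar A\tilde{\bm c}_i=\tau_i^2J\tilde{\bm c}_i$, which gives the third identity.
It also shows that the nonzero vectors $J\tilde{\bm c}_i$ are eigenvectors of
$\bar AJ^{-1}$ for distinct eigenvalues, so they are independent. So are the
$\bar{\bm s}_i$ with $i\ge1$, because $\bar B^\tr$ maps them to nonzero multiples
of the $J\tilde{\bm c}_i$.
\end{proof}

\medskip
For $0\le i,j\le n$ and
$X=(a\,\bar{\bm s}_i\tilde{\bm c}_j^\tr,\ b\,\tilde{\bm c}_i\bar{\bm s}_j^\tr)$,
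the lemma gives the same scalar factors as in \eqref{key}:
\[
  \rot_hX=(\tau_ja-\tau_ib)\,\bar{\bm s}_i\bar{\bm s}_j^\tr,\qquad
  \dv_hX=(\tau_i\sigma_ja+\tau_j\sigma_ib)\,
  (J\tilde{\bm c}_i)(J\tilde{\bm c}_j)^\tr .
\]
Define $X_{i,j}$ and $X^0_{i,j}$ by the same amplitudes as before. Then
\begin{align}\label{tablenat}
\begin{aligned}
  \rot_hX_{i,j}&=d_{i,j}\,\bar{\bm s}_i\bar{\bm s}_j^\tr,
    &\qquad \dv_hX_{i,j}&=\bm0,\\
  \rot_hX^0_{i,j}&=\bm0,
    &\qquad \dv_hX^0_{i,j}&=d_{i,j}\,(J\tilde{\bm c}_i)(J\tilde{\bm c}_j)^\tr .
\end{aligned}
\end{align}
This time we keep the $X_{i,j}$ with $i,j\ge1$ and the $X^0_{i,j}$ with
$(i,j)\ne(0,0)$.

Each $X^0_{i,j}$ solves \eqref{eignat2} with $\bar\lambda^h=0$. For $X_{i,j}$, the
left side of \eqref{eignat2} is $d_{i,j}Y$ and
$(U_{i,j}\bar D,\,\bar DV_{i,j})=\sigma_i\sigma_jY$, where now
\[
  Y=\big(\tau_j\,\bar{\bm s}_i(J\tilde{\bm c}_j)^\tr,\
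  -\tau_i\,(J\tilde{\bm c}_i)\bar{\bm s}_j^\tr\big).
\]
So $X_{i,j}$ is a solution with
$\frac{h^2}{6}\bar\lambda^h=d_{i,j}/(\sigma_i\sigma_j)$. Next, apply $\rot_h$ and
$\dv_h$ to a vanishing linear combination of the fields kept. By
\eqref{tablenat}, \eqref{dij} and Lemma~\ref{lem2}, all its coefficients are zero.
The number of fields is $n^2+(n+1)^2-1=2n(n+1)=\dim\bar{\mathcal X}$, and $\bar D$
is invertible because it is strictly diagonally dominant. This proves the second
theorem.

\begin{theorem}[{\cite[Theorem~5.1]{WJCLZ}}]\label{thm2}
The problem \eqref{eignat} has the following $2n(n+1)$ eigen-solutions. Their
eigenvectors form a basis of $\bar{\mathcal X}$, and every eigenvector is a linear
combination of those listed with the same eigenvalue.
\begin{itemize}
\item For $1\le i,j\le n$, the $n^2$ divergence-free solutions
\[
  \big(\bar\lambda^h_{i,j},U_{i,j},V_{i,j}\big)=
  \Big(\frac6{h^2}\Big(\frac{\tau_i^2}{\sigma_i}+\frac{\tau_j^2}{\sigma_j}\Big),\
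  \tau_j\sigma_i\,\bar{\bm s}_i\tilde{\bm c}_j^\tr,\
  -\tau_i\sigma_j\,\tilde{\bm c}_i\bar{\bm s}_j^\tr\Big).
\]
\item For $0\le i,j\le n$ with $(i,j)\ne(0,0)$, the $(n+1)^2-1$ curl-free
solutions
\[
  \big(\bar\lambda^h_0,U^0_{i,j},V^0_{i,j}\big)=
  \big(0,\ \tau_i\,\bar{\bm s}_i\tilde{\bm c}_j^\tr,\
  \tau_j\,\tilde{\bm c}_i\bar{\bm s}_j^\tr\big).
\]
\end{itemize}
\end{theorem}

\section{Conclusion}\label{conclusion}

For the lowest-order edge elements on a uniform square mesh, the exact Maxwell
eigen-decomposition follows from the four identities \eqref{table} under essential
boundary conditions, and from \eqref{tablenat} under natural ones. The same number
$d_{i,j}$ appears in the rotation of one family and in the divergence of the
other. Its value gives the eigenvalues, and its positivity gives completeness. The
proofs use only the sum-to-product formulas, the independence of eigenvectors for
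distinct eigenvalues, and a dimension count.

\end{document}
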